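# A second-moment proof of the bias and variance expansions for the kernel estimator of an isotropic variogram

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the bias, variance and covariance expansions of García-Soidán, Febrero-Bande and González-Manteiga (2004) for the Nadaraya–Watson semivariogram estimator. The lags are fixed and positive, and the $n$ sites are drawn independently from a region with volume of order $nh$, where $h$ is the bandwidth. One ratio identity and one count of overlapping pairs replace the almost sure expansions of the original proof. The bias formula requires local smoothness of the semivariogram and of the lag density. The covariance formula requires a design density with integrable fourth power and uniformly integrable covariances of squared increments. These conditions follow from the printed ones, which need repair in order not to be vacuous. Two constants are corrected in dimension $d\ge2$, and the term $o(h^4)$ is removed from the variance.

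*MSC:* primary 62G05; secondary 62M30

*Keywords:* Isotropy; Kernel; Random design; Ratio estimator; U-statistic; Variogram

## 1. Introduction

Consider an intrinsic and isotropic random process $Z$ on $\mathbb R^d$ with semivariogram $\gamma$, that is,

$$E[Z(t)-Z(t')]=0,\qquad E[(Z(t)-Z(t'))^2]=2\gamma(\|t-t'\|).$$

Given observations at sites $s_1,\dots,s_n$, one may estimate $\gamma(s)$ by a kernel-weighted mean of the halved squared increments whose lag has length close to $s$.

Estimators of this type were studied for covariance functions in Hall et al. (1994) and Hall and Patil (1994). The isotropic semivariogram was treated in García-Soidán et al. (2004), hereafter GFG. Their main result is the expansion of the bias and the variance (Theorems 3.1 and 3.2 there), which their Theorem 3.4 extends to covariances. For Poisson designs, covariance estimators with a deterministic denominator are analyzed in Li et al. (2008).

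The only proof of the GFG expansions known to us is the original one. It expands five random sums almost surely, and three more for the covariance, following a martingale method of Hall et al. (1994). A bounded convergence lemma is then invoked to pass to the moments of the ratio.

In this work, none of those expansions is needed. Given the sites, the estimator is a convex combination of variables with bounded second moments. Hence replacing its denominator by the expected value costs $O(n^{-1})$ in mean square, which is negligible against the variance. A second use of the same identity gives the bias. What remains is one Taylor expansion and one limit of an integral.

The tools are classical. Expansions of a ratio combined with the convexity of the weights appear in Doukhan and Lang (2009, Lemma 2), who build on Collomb (1977). Related bias and mean square bounds, for independent data and bounded responses, are given in Agapiou et al. (2017, Theorem 2.1). The count of overlapping pairs is that of Hoeffding (1948). Our contribution is to apply these ideas conditionally on the sites, where they are accurate enough to give the exact constants.

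Section 2 lists the hypotheses and compares them with those of GFG. Section 3 states the results and the two corrections, and Section 4 contains the proofs. The boundary kernels and the valid estimators of GFG are not considered.

## 2. Notation and technical details

The following two conditions are in force throughout.

(A1) $K$ is a bounded symmetric probability density that vanishes outside $[-C,C]$. We write $c_K=\int t^2K(t)\,dt$.

(A2) $s_i=\lambda U_i$, where $U_1,\dots,U_n$ are independent with density $f_0$ and are independent of $Z$. As $n\to\infty$,

$$h\to0,\qquad nh\to\infty,\qquad \lambda^d/(nh)\to c\in(0,\infty).$$

In particular, $\lambda\to\infty$ and $n^{-1}=o(\lambda^{-d})$. For $k\le3$, the density of $(U_1-U_2,\dots,U_1-U_{k+1})$ is

$$f_k(y_1,\dots,y_k)=\int f_0(u)\prod_{j=1}^kf_0(u-y_j)\,du .$$

The lags $s,s'>0$ are fixed, as in the proofs of GFG, so that $s,s'\ge Ch$ for large $n$. For the bias we require:

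(A3) $\gamma$ is twice continuously differentiable near $s$, and $f_1$ is Lipschitz near the origin.

For the variance and the covariance we require instead:

(A4) $\gamma$ is bounded near $s$ and $s'$, and $f_3$ is bounded near the origin.

(A5) There is a bounded continuous function $G$ such that

$$\operatorname{Cov}[(Z(t_1)-Z(t_2))^2,(Z(t_3)-Z(t_4))^2]=G(t_1-t_2,\,t_3-t_4,\,t_1-t_3),$$

and, for some $b>\max\{s,s'\}$,

$$\tau(L):=\sup_{\|x\|,\|y\|\le b}\ \int_{\|z\|>L}|G(x,y,z)|\,dz\longrightarrow0\quad\text{as }L\to\infty. \tag{1}$$

The conditions of Theorem 3.1 of GFG imply (A1)–(A3). Those of their Theorem 3.2 imply (A4) and (A5) as well, with

$$G(x,y,z)=g(\|z\|,\|z+y-x\|,\|z+y\|,\|z-x\|)$$

for their function $g$. However, their conditions need two repairs.

First, their S4 asks that $f_0>d_1>0$ on its bounded support $D_0$, and their S6 that $f_1$ be differentiable at $0$. These are incompatible. Every point of $D_0$ leaves it within $O(1/\|y\|)$ steps of $y$, so for small $y$ and some $c'>0$,

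$$2(f_1(0)-f_1(y))=\int(f_0(u+y)-f_0(u))^2du\ \ge\ d_1^2\,\big|\{u\in D_0:u+y\notin D_0\}\big|\ \ge\ c'\|y\|.$$

We drop S4 and ask only for a Lipschitz condition. This admits both smooth compactly supported densities and the uniform density on a cube.

Second, their S9 integrates $|g|$ over all four points. The integrand is invariant under a common translation, so the integral is finite only if $G\equiv0$. We replace S9 by (1); Remark 3.5 describes the role of this choice. Condition (A5) holds in the examples intended by GFG, namely Gaussian processes whose continuous semivariogram reaches its sill at a finite range or exponentially fast. Indeed, in that case $g(x_1,\dots,x_4)=2(\gamma(x_1)+\gamma(x_2)-\gamma(x_3)-\gamma(x_4))^2$, and all four distances are at least $\|z\|-2b$.

Finally, $\theta$ and $\theta'$ denote independent uniform vectors on the unit sphere of $\mathbb R^d$ (random signs if $d=1$), and

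$$\Gamma(s,s')=\int_{\mathbb R^d}E[G(s\theta,s'\theta',z)]\,dz .$$

This quantity is finite under (A5).

## 3. Main results

The estimator is

$$\hat\gamma_h(s)=\frac{\sum_{i,j}K\!\left(\frac{s-\|s_i-s_j\|}{h}\right)(Z(s_i)-Z(s_j))^2}{2\sum_{i,j}K\!\left(\frac{s-\|s_i-s_j\|}{h}\right)},$$

and we set it equal to $0$ when the denominator vanishes. Moments are taken over both the process and the sites.

**Theorem 3.1.** *Under* (A1)–(A3),

$$E[\hat\gamma_h(s)]=\gamma(s)+\frac{c_K}{2}\left(\gamma''(s)+\frac{2(d-1)}{s}\gamma'(s)\right)h^2+o(h^2).$$

**Theorem 3.2.** *Under* (A1), (A2), (A4) *and* (A5),

$$\operatorname{Cov}[\hat\gamma_h(s),\hat\gamma_h(s')]=\frac{f_3(0,0,0)\,\Gamma(s,s')}{4f_1(0)^2}\,\lambda^{-d}+o(\lambda^{-d}).$$

*The case $s'=s$ is included and gives $\operatorname{Var}[\hat\gamma_h(s)]$.*

**Remark 3.3.** The term in $\gamma'(s)$ is absent from Theorem 3.1 of GFG. It is lost in their Section 5.1.2, where the polar factor $(s-ht)^{d-1}$ is replaced by $s^{d-1}$. It is the usual design term of a Nadaraya–Watson bias (see Fan, 1992), since the density of the distances is nearly proportional to $r^{d-1}$. The two formulas agree for $d=1$. For $d=2$, $\gamma(r)=1-e^{-r}$ and $s=1$, they have opposite signs.

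**Remark 3.4.** Let $A_d$ be the area of the unit sphere. Then $A_d^2\Gamma(s,s)$ and $A_d^2\Gamma(s,s')$ are the constants $C_d(s)$ and $C_d'(s,s')$ of GFG, once the Jacobian $t^{d-1}$, omitted in their formulas (32) and (34), is restored. With this correction, Theorem 3.2 gives their Theorems 3.2 and 3.4, without the remainder $o(h^4)$. It also gives their three-term form of the variance: the two additional terms are multiples of $n^{-2}\lambda^dh^{-1}$ and $n^{-1}$, and both are $o(\lambda^{-d})$ under (A2).

**Remark 3.5.** Condition (1) is used only to find the limit of the deterministic integral $Q_n$ in (8), which is a rescaling of integral (31) of GFG. Without (1), relations (7) and (9) still show that, for $s'=s$, $\lambda^d\operatorname{Var}[\hat\gamma_h(s)]$ has a finite limit $v$ if and only if $Q_n\to4f_1(0)^2v$. Thus, under any other repair of S9, the variance formula is equivalent to the convergence of that integral to $f_3(0,0,0)\Gamma(s,s)$.

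## 4. Proofs

We take $n$ large enough that $\lambda\ge1$ and $Ch<\min\{s,s'\}/2$, so the terms with $i=j$ vanish. The letter $M$ denotes constants independent of $n$, and $U=(U_1,\dots,U_n)$.

**Lemma 4.1.** *If $f_k$ is essentially bounded near the origin, then $f_0\in L^{k+1}$, and $f_1,\dots,f_k$ are bounded and continuous.*

*Proof.* Let $f_{0,\varepsilon}(u)$ be the mean of $f_0$ over the ball of radius $\varepsilon$ about $u$. Then $\int f_0f_{0,\varepsilon}^k$ is a mean of $f_k$ near the origin, so it stays bounded as $\varepsilon\to0$. Lebesgue's differentiation theorem and Fatou's lemma give $f_0\in L^{k+1}$. The rest follows from Hölder's inequality and the continuity of translations in $L^2,\dots,L^{k+1}$. ∎

Let $\kappa$ be the probability density on $\mathbb R^d$ proportional to $K((s-\|x\|)/h)$. It is supported on the shell $|\|x\|-s|\le Ch$. Its normalizing constant is at least $A_d(s/2)^{d-1}h$, so $\kappa\le M/h$. In both theorems,

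$$p:=\int\kappa(x)f_1(x/\lambda)\,dx\longrightarrow f_1(0)=\int f_0^2>0 .$$

Let $I,J$ range over the $N=\binom n2$ unordered pairs of indices. For $I=\{i,j\}$, put

$$R_I=\|s_i-s_j\|,\qquad Y_I=\tfrac12(Z(s_i)-Z(s_j))^2,\qquad W_I=\lambda^d\kappa(s_i-s_j)/p .$$

Then $E[Y_I\mid U]=\gamma(R_I)$, $EW_I=1$ and $0\le W_I\le M\lambda^d/h\le Mn$. Define

$$m=E[W_I\gamma(R_I)],\qquad \overline W=\frac1N\sum_IW_I,\qquad T=\frac1N\sum_IW_I(Y_I-m).$$

We have $ET=0$ and, also on the event $\overline W=0$,

$$\overline W\,(\hat\gamma_h(s)-m)=T. \tag{2}$$

All random errors will be measured by the contribution of overlapping pairs,

$$\delta=\frac1{N^2}\sum_{I\cap J\ne\emptyset}E[W_IW_J]=\frac{E[W_{12}^2]+2(n-2)E[W_{12}W_{13}]}{N}. \tag{3}$$

The weights of disjoint pairs are independent, so

$$E[(1-\overline W)^2]\le\delta. \tag{4}$$

Now $E[W_{12}^2]\le Mn$, and $E[W_{12}W_{13}]=p^{-2}\iint\kappa(x)\kappa(y)f_2(x/\lambda,y/\lambda)\,dx\,dy$. Therefore

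$$\delta=O(n^{-1})\quad\text{whenever }f_2\text{ is bounded}. \tag{5}$$

The same computation gives $O(n^{-1})$ when $W_J$ in (3) is replaced by the weight $W_J'$ of the lag $s'$.

### 4.1. Proof of Theorem 3.1

#### 4.1.1. Order of $m-\gamma(s)$

Polar coordinates and the symmetry of $K$ give

$$m-\gamma(s)=\frac{\int K(t)\,(\gamma(s+ht)-\gamma(s))\,q(t)\,dt}{\int K(t)\,q(t)\,dt},\qquad q(t)=\Big(1+\frac{ht}s\Big)^{d-1}\frac{E[f_1((s+ht)\theta/\lambda)]}{E[f_1(s\theta/\lambda)]}.$$

The last quotient is $1+O(h/\lambda)$, because $f_1$ is Lipschitz near $0$. Hence, uniformly for $|t|\le C$,

$$q(t)=1+\frac{d-1}{s}ht+o(h),\qquad \gamma(s+ht)-\gamma(s)=\gamma'(s)ht+\tfrac12\gamma''(s)h^2t^2+o(h^2).$$

Multiplying and using $\int tK(t)\,dt=0$, we obtain

$$m-\gamma(s)=c_K\Big(\tfrac12\gamma''(s)+\frac{d-1}{s}\gamma'(s)\Big)h^2+o(h^2).$$

#### 4.1.2. Order of $E[\hat\gamma_h(s)]-m$

Let $\beta=E[\hat\gamma_h(s)-m\mid U]$ on $\{\overline W>0\}$, and $\beta=0$ elsewhere. By (2),

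$$B:=\overline W\beta=\frac1N\sum_IW_I(\gamma(R_I)-m).$$

Since $|\gamma(R_I)-m|\le Mh$ whenever $W_I>0$, we have $|\beta|\le Mh$. The summands of $B$ are centered, and independent for disjoint pairs, so $EB=0$ and $EB^2\le M^2h^2\delta$. Substituting $\beta=B+(1-\overline W)\beta$ into itself gives

$$\beta=B+(1-\overline W)B+(1-\overline W)^2\beta .$$

By (4) and the Cauchy–Schwarz inequality, $|E\beta|\le2Mh\delta$.

If $\overline W=0$, the corresponding averages over two fixed disjoint subsamples of size $\lfloor n/2\rfloor$ both vanish. These averages are independent and have mean $1$. Each has variance $O(\delta)$, by (3) and (4) applied to the subsample with the same weights. Chebyshev's inequality then gives $P(\overline W=0)=O(\delta^2)$. Consequently,

$$E[\hat\gamma_h(s)]-m=E\beta-m\,P(\overline W=0)=O(h\delta+\delta^2). \tag{6}$$

It remains to see that $\delta=o(h)$. If $f_2$ is bounded, this follows from (5) and $nh\to\infty$. That completes the proof under (A4), and also for every bounded $f_0$, which is the case used in Section 5.1.1 of GFG.

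#### 4.1.3. Order of $\delta$ for unbounded designs

Since (A3) does not mention $f_2$, we check that it gives $\delta=o(h)$ on its own. Write $\mathcal F$ for the Fourier transform and $\omega(\xi)=1+\|\xi\|$. We use two standard facts:

- the Hausdorff–Young inequality $\|\phi\|_4\le M\|\mathcal F\phi\|_{4/3}$;
- the bound $|E[e^{i\xi\cdot\theta}]|\le M\omega(\xi)^{-(d-1)/2}$ (Stein, 1993, Chapter VIII; it is trivial for $d=1$).

By Lemma 4.1, $f_0\in L^2$ and $f_1$ is bounded. Moreover, $f_1(0)-f_1(y)$ is a constant multiple of $\int(1-\cos\xi\cdot y)|\mathcal Ff_0(\xi)|^2d\xi$. Integrating against $\|y\|^{-d-2/3}$ and using the Lipschitz condition,

$$\int\|\xi\|^{2/3}|\mathcal Ff_0(\xi)|^2d\xi=M\int\frac{f_1(0)-f_1(y)}{\|y\|^{d+2/3}}\,dy<\infty .$$

Put $\phi=f_0*\lambda^d\kappa(\lambda\,\cdot)$. As $\kappa$ is a mixture of uniform laws on spheres of radius at least $s/2$, we have $|\mathcal F\kappa(\xi/\lambda)|\le M(\lambda/\omega(\xi))^{(d-1)/2}$. By the Hausdorff–Young and Hölder inequalities,

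$$\|\phi\|_4\le M\lambda^{(d-1)/2}\,\|\omega^{1/3}\mathcal Ff_0\|_2\,\|\omega^{-1/3-(d-1)/2}\|_4=O(\lambda^{(d-1)/2}),$$

where the last norm is finite because $2d-2/3>d$. Thus

$$E[W_{12}W_{13}]=p^{-2}\int f_0\phi^2\le p^{-2}\|f_0\|_2\|\phi\|_4^2=O(\lambda^{d-1}),$$

and (3) gives $\delta=O(\lambda^{d-1}/n)=O(h/\lambda)=o(h)$. ∎

### 4.2. Proof of Theorem 3.2

Primes denote the quantities attached to the lag $s'$. By Lemma 4.1, $f_1$, $f_2$ and $f_3$ are bounded and continuous, so (5) applies.

#### 4.2.1. Order of $\hat\gamma_h(s)-m-T$

Since $G$ is bounded and $\gamma$ is bounded near $s$, the number $m$ is bounded, and $E[(Y_I-m)^2\mid U]\le M$ whenever $W_I>0$. Given $U$, the estimator is either $0$ or a convex combination of those $Y_I$. Jensen's inequality therefore gives $E[(\hat\gamma_h(s)-m)^2\mid U]\le M$.

By (2), $\hat\gamma_h(s)-m-T=(1-\overline W)(\hat\gamma_h(s)-m)$. Conditioning on $U$ and using (4) and (5),

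$$E[(\hat\gamma_h(s)-m-T)^2]\le M\delta=O(n^{-1})=o(\lambda^{-d}). \tag{7}$$

The same holds at $s'$.

#### 4.2.2. Order of $E[TT']$

Expand $E[TT']$ as a sum over $(I,J)$. By the conditional Cauchy–Schwarz inequality, the overlapping pairs contribute at most

$$MN^{-2}\sum_{I\cap J\ne\emptyset}E[W_IW_J']=O(n^{-1}).$$

The disjoint pairs make up a fraction $1+O(n^{-1})$ of all the terms, and each has the same expectation as $I=\{1,2\}$, $J=\{3,4\}$. Put $x=s_1-s_2$, $y=s_3-s_4$ and $z=s_1-s_3$. Given $U$, that term has mean

$$\tfrac14W_{12}W_{34}'\,G(x,y,z)+W_{12}(\gamma(R_{12})-m)\cdot W_{34}'(\gamma(R_{34})-m').$$

The second summand is a product of independent centered variables, so its expectation is $0$. The vector $(x,y,z)$ has density $\lambda^{-3d}f_3(x/\lambda,z/\lambda,(z+y)/\lambda)$. Hence the first summand has expectation $\lambda^{-d}Q_n/(4pp')$, where

$$Q_n=\iiint\kappa(x)\kappa'(y)\,G(x,y,z)\,f_3\Big(\frac x\lambda,\frac z\lambda,\frac{z+y}\lambda\Big)\,dx\,dy\,dz. \tag{8}$$

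Collecting the terms,

$$\lambda^dE[TT']=(1+o(1))\frac{Q_n}{4f_1(0)^2}+o(1). \tag{9}$$

Fix $L$. For $\|z\|\le L$ and $x,y$ in the two shells, continuity shows that the product $Gf_3$ in (8) equals

$$G(sx/\|x\|,\,s'y/\|y\|,\,z)\,f_3(0,0,0)+o(1),$$

uniformly. Under $\kappa$ and $\kappa'$, the directions $x/\|x\|$ and $y/\|y\|$ are independent and uniform. The region $\|z\|>L$ contributes at most $\tau(L)\sup f_3$ to each of $Q_n$ and $f_3(0,0,0)\Gamma(s,s')$. Letting $n\to\infty$ and then $L\to\infty$, we obtain $Q_n\to f_3(0,0,0)\Gamma(s,s')$.

Applied to $(s,s)$ and $(s',s')$, this limit and (9) show that $\lambda^{d/2}T$ and $\lambda^{d/2}T'$ are bounded in $L^2$. By (7) and the Cauchy–Schwarz inequality,

$$\lambda^d\operatorname{Cov}[\hat\gamma_h(s),\hat\gamma_h(s')]=\lambda^dE[TT']+o(1)\longrightarrow\frac{f_3(0,0,0)\,\Gamma(s,s')}{4f_1(0)^2}.\qquad∎$$
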